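# A short proof of consistency for the Sparse Block Policy

Claude

*Autonomous unpublished manuscript*

## Introduction

In a multi-armed bandit problem an agent repeatedly picks one of several populations with unknown reward distributions. Learning requires samples from inferior populations, and the basic question is whether the resulting loss can be made negligible in the long run.

In 1952 Robbins [1] showed that it can for two populations. His policy forces samples along sparse sequences of periods and otherwise picks the larger sample mean. In 2012 Burnetas and Kanavetas [2] extended this to populations with sampling costs, under a budget that has to hold only in the limit. Together with Katehakis [3], they later used blocks of periods to respect the budget at all times. That paper treats parametric families, and the related work of Elumar, Tekin and Yağan [4] treats bounded rewards and random costs.

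In 2023 Hulst [5] combined sparse sequences and blocks in the Sparse Block Policy (SBP). The main theorem of [5] says that, for all reward distributions with finite means, the SBP never exceeds the budget and its average reward converges almost surely to the optimum under complete information. The definition of the SBP needs the differences between the budget and the costs to be integers, which covers rational data after a change of unit. Populations that can never be afforded must be left out.

This paper gives a shorter proof of that theorem. The only earlier proof we know is the one in [5], which follows [2]. It first sorts the rewards by the solution of the linear program that produced them, and then analyses a random subsample for each solution. We apply the law of large numbers first, once per population. What remains is a sum of means in which every optimal block cancels exactly, so it suffices to count the other blocks.

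The ingredients are classical, and the contribution is the shorter route. The overall strategy is that of Robbins. Replacing rewards by means gives the standard *pseudo-regret*, which Cowan and Katehakis [6] study path by path for forced sampling without costs. Expected regret is counted block by block in [3]. No result from these papers is used in our proof.

Chapter 1 describes the model, and Chapter 2 defines the policy and states the theorem. Chapter 3 contains the whole proof. Chapter 4 adds a variant of the policy for arbitrary real costs and proves convergence in mean.

## 1 Multi-Armed Bandit with sampling costs

### 1.1 Model description

There are $k$ populations, and one is sampled in each period. The $m$-th sample from population $j$ yields the reward $X_{j,m}$ and has a known cost $c_j$, where $c_1\le\dots\le c_k$. A budget $C_0\ge c_1$ arrives in every period, and whatever is not spent carries over. Write $\delta_j=C_0-c_j$.

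**Assumption 1** *For each $j$, the rewards $X_{j,1},X_{j,2},\dots$ are independent and identically distributed, with $\mathbb E|X_{j,1}|<\infty$ and mean $\mu_j$.*

By the strong law of large numbers, the sample mean $\overline X_{j,m}=\frac1m\sum_{r=1}^mX_{j,r}$ then converges to $\mu_j$ almost surely.

If $c_1=C_0$, nothing can ever be saved. Populations with $c_j>C_0$ can then never be afforded, and they have weight zero in the linear program below, so we discard them. From now on, either $c_1<C_0$ or all costs equal $C_0$.

### 1.2 Complete information

The optimal average reward for known $\mu=(\mu_1,\dots,\mu_k)$ is the value of the linear program (LP)

$$
z^*=\max\Big\{\mu\cdot x \;:\; x\ge0,\ \ \sum_jx_j=1,\ \ \sum_jc_jx_j\le C_0\Big\}.\tag{1}
$$

Let $K$ be the finite set of the following basic feasible solutions $b$. Each has a feasible vector $x^b$ that vanishes outside $b$:

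- $b=\{i\}$ with $c_i\le C_0$, where $x^b_i=1$;
- $b=\{i,j\}$ with $c_i\le C_0\le c_j$ and $c_i<c_j$, where
$$x^b_i=\frac{|\delta_j|}{|\delta_i|+|\delta_j|},\qquad x^b_j=\frac{|\delta_i|}{|\delta_i|+|\delta_j|}.$$

With a slack variable, Eq. 1 has two equality constraints, so at most two variables are positive at a vertex. The vectors $x^b$ therefore include all vertices, and any linear objective attains its maximum at one of them. In particular $z^*=\max_{b\in K}\mu\cdot x^b$. We call $b$ *optimal* if $\mu\cdot x^b=z^*$.

### 1.3 Adaptive policy

An adaptive policy chooses the population $A_t$ of period $t$ from past observations, possibly at random. Let $T_n(j)$ be the number of samples from population $j$ in the first $n\ge1$ periods. The total reward and the total cost are

$$
S_n=\sum_{j=1}^k\sum_{m=1}^{T_n(j)}X_{j,m},\qquad C_n=\sum_{t=1}^nc_{A_t}.
$$

**Definition 1 (Consistency)** *A policy is consistent if, for all distributions satisfying Assumption 1, it is strictly feasible, meaning $\mathbb E[C_n]\le nC_0$ for every $n\geq 1$, and $S_n/n\to z^*$ almost surely.*

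## 2 Strict cost constraint

### 2.1 Blocks of periods

A *block* is a run of consecutive periods in which each population $j$ is sampled a prescribed number $m_j$ of times, cheapest populations first. It is *affordable* if its average cost is at most $C_0$, that is, if $\sum_jm_j\delta_j\ge0$. (This inequality is printed with the opposite sign in [5]. The examples there use the sign given here.)

The LP blocks of [3, 5] use the $|\delta_j|$ as numbers of samples, so in Chapters 2 and 3 the $\delta_j$ are integers. There are two kinds of blocks.

- The **sampling block** is a fixed affordable block with $m_j\ge1$ for all $j$. One exists: if $c_1<C_0$, take $m_1$ large, and otherwise take every $m_j=1$. Hulst uses a shortest one, but any choice will do.
- The **LP block of $b\in K$** is a single sample from $i$ if $b=\{i\}$. If $b=\{i,j\}$, it consists of $|\delta_j|$ samples from $i$ followed by $|\delta_i|$ samples from $j$. Its sampling frequencies are exactly $x^b$, so it is affordable.

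### 2.2 Sparse Block Policy

**Definition 2 (Sparse sequence)** *Let $\{\tau_m\}$ be a sequence of positive integers, and let $\sigma(n)$ count the integers in $\{1,\dots,n\}$ that occur in it. The sequence is sparse if $\sigma(n)\to\infty$ and $\sigma(n)/n\to0$.*

This covers the condition $\tau_m/m\to\infty$ used in [5]. Under that condition the sequence is unbounded, and for every $L>0$ we eventually have $\tau_m\ge Lm$, so that $\sigma(n)\le n/L+O(1)$.

Fix a sparse sequence with $\tau_1=1$. Fix also *strongly consistent* estimators $\hat\mu_{j,m}$, such as the sample means. That is, $\hat\mu_{j,m}$ is computed from the first $m$ samples of population $j$ and converges to $\mu_j$ almost surely. Let $\hat\mu^{(\ell)}$ be the vector of current estimates at the start of block $\ell\ge2$. As its $\ell$-th block, the SBP performs

$$
\begin{cases}
\text{the sampling block} & \text{if }\ell=\tau_m\text{ for some }m,\\
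\text{the LP block of some }b\in K\text{ maximizing }\hat\mu^{(\ell)}\cdot x^b & \text{otherwise.}
\end{cases}
$$

**Theorem 1 (Hulst [5])** *Suppose that Assumption 1 holds and that the $\delta_j$ are integers. For every sparse sequence with $\tau_1=1$, all strongly consistent estimators and every rule for breaking ties, the SBP satisfies*

$$
C_n\le nC_0\ \text{ for all }n\geq 1\text{ on every sample path},\qquad \frac{S_n}{n}\to z^*\ \text{ almost surely}.
$$

*In particular, the SBP is consistent.*

## 3 Consistency of SBP

### 3.1 Feasibility

Costs are nondecreasing within a block. Every initial part of a block therefore has average cost at most that of the whole block, which is at most $C_0$. The first $n$ periods consist of whole blocks and at most one initial part of a block, so $C_n\le nC_0$.

### 3.2 Convergence to optimum

Fix a sample path on which $\overline X_{j,m}\to\mu_j$ and $\hat\mu_{j,m}\to\mu_j$ as $m\to\infty$, for every $j$. Almost every path has this property, and the rest of the argument is deterministic. There are infinitely many sampling blocks, so $T_n(j)\to\infty$ for every $j$, and hence $\hat\mu^{(\ell)}\to\mu$.

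**From rewards to means.** Put $R_n=\sum_{t=1}^n(z^*-\mu_{A_t})$. Once the first block is complete,

$$
\frac{S_n}{n}-z^*=\sum_{j=1}^k\frac{T_n(j)}{n}\Big(\overline X_{j,T_n(j)}-\mu_j\Big)-\frac{R_n}{n}.\tag{2}
$$

The sum over $j$ tends to $0$, because $T_n(j)\le n$ and $T_n(j)\to\infty$. It remains to show that $R_n/n\to0$.

**Nonoptimal LP blocks.** If $b^*$ is optimal and $b$ is not, then

$$
\hat\mu^{(\ell)}\cdot x^{b^*}-\hat\mu^{(\ell)}\cdot x^{b}\;\longrightarrow\;z^*-\mu\cdot x^b>0,
$$

so $b$ is chosen only finitely often. Since $K$ is finite, the total number $N$ of nonoptimal LP blocks on our path is finite.

**Optimal LP blocks.** A completed LP block of $b$ adds its length times $z^*-\mu\cdot x^b$ to $R_n$, and this is zero when $b$ is optimal. The first $n$ periods meet at most $n$ blocks, so the only contributions to $R_n$ come from at most $\sigma(n)$ sampling blocks, at most $N$ nonoptimal LP blocks and at most one unfinished block. With $M$ the largest length among the finitely many possible blocks, we get

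$$
|R_n|\le\big(\sigma(n)+N+1\big)\,M\max_j|z^*-\mu_j|.\tag{3}
$$

Since $\sigma(n)/n\to0$, this gives $R_n/n\to0$ and proves Theorem 1. $\blacksquare$

## 4 Extensions

Neither result in this chapter is needed for Theorem 1.

### 4.1 Arbitrary real costs

If $x^b$ has irrational entries, no finite block has frequencies $x^b$, and the SBP is undefined. The familiar device of rounding down cumulative counts removes this restriction.

Keep the sampling block and the rule for choosing $b$, but let every LP block last one period. If $b=\{i\}$, sample from $i$. On the $r$-th occasion that a pair $b=\{i,j\}$ with $c_i<c_j$ is chosen, sample from $j$ if $\lfloor rx^b_j\rfloor>\lfloor(r-1)x^b_j\rfloor$, and from $i$ otherwise.

**Proposition 1** *Under Assumption 1, this variant satisfies both conclusions of Theorem 1 for real $\delta_j$, with the same freedom in the sparse sequence, the estimators and the tie-breaking.*

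*Proof.* The first $r$ occasions of a pair $b$ contain exactly $\lfloor rx_j^b\rfloor$ samples from $j$. Their total cost is

$$
rc_i+\lfloor rx_j^b\rfloor(c_j-c_i)\le rc_i+rx_j^b(c_j-c_i)=rC_0 .
$$

Singletons and initial parts of sampling blocks also have average cost at most $C_0$. Summing over all these groups of periods gives $C_n\le nC_0$.

Eq. 2 and the finiteness of $N$ follow as before. Optimal singletons add nothing to $R_n$. For an optimal pair $b$, the first $r$ occasions together add

$$
rz^*-r\mu_i-\lfloor rx_j^b\rfloor(\mu_j-\mu_i)=\big(rx_j^b-\lfloor rx_j^b\rfloor\big)(\mu_j-\mu_i),
$$

which is at most $|\mu_j-\mu_i|$ in absolute value. So Eq. 3 holds with the constant $\sum_{\{i,j\}\in K}|\mu_j-\mu_i|$ added to its right-hand side, and again $R_n/n\to0$. $\blacksquare$

### 4.2 Convergence in mean

To pass to expectations, [2] assumes bounded rewards. A standard uniform integrability argument shows that finite means suffice here.

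**Proposition 2** *In the setting of Theorem 1 or Proposition 1, $\mathbb E\,|S_n/n-z^*|\to0$.*

*Proof.* We have $|S_n|/n\le\sum_{j=1}^k\frac1n\sum_{m=1}^n|X_{j,m}|$. Averages of independent, identically distributed integrable variables converge in $L^1$, so the right-hand side is uniformly integrable in $n$. Hence so is $S_n/n$, and its almost sure convergence implies convergence in $L^1$. $\blacksquare$

## 5 Conclusion

The consistency of the SBP follows from one identity (Eq. 2) and one count (Eq. 3). Compared with [5], three things have changed.

- The perturbation lemma that [5] takes from [2], where it is proved through the dual program and reduced costs, is no longer needed. We use only that a strict inequality between two limits eventually holds between the sequences.
- There are no sample means for individual solutions, no law of large numbers for adaptively selected subsamples, and no case distinction on whether an optimal solution is used infinitely often. Ties need no separate treatment, since every optimal block adds zero.
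- The argument in [5] ends with an average over blocks of the length-normalized rewards of optimal blocks, and leaves the passage to $S_n/n$ implicit. Here the limit in the definition of consistency is proved directly, including the periods inside a block.
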